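\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsfonts, amsmath, amsthm, amssymb}
\usepackage[margin=0.9in]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}
\setlist[enumerate,1]{label=(\alph*)}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\capa}{cap}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\begin{center}
{\large\bf Robust attractor capacity of low-rank gluings of sparse components\\ in inhibition-dominated threshold-linear networks}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Low-rank gluing builds threshold-linear networks (TLNs) whose fixed point supports are unions of those of their components, and it has been proposed as a way to obtain combinatorially many attractors. We determine how many attractors such networks can keep apart when every neuron's input is subject to worst-case, time-varying errors of at most a fixed fraction $r$ of the current peak firing rate. We assume that the weights are bounded and nonpositive, and that each component consists of uniform inhibition plus excitation of bounded degree and strength. A gluing of $N$ such components on $n$ neurons then has at most $n^{O(N)}$ disjoint robust attractors, whether these are static, periodic or chaotic. For small $r$ and $N\le\sqrt n$, clique unions attain $n^{\Omega(N)}$. A generalized combinatorial TLN (gCTLN) with bounded degree and bounded parameters counts as a single component, so it has only polynomially many robust attractors. This applies to cyclic unions of $N$ components of bounded size. They can have exponentially many minimal fixed points, but they can support $2^N$ robust attractors only if $r=O((\log N/N)^{1/5})$.

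\medskip
\noindent\textbf{Relevance to life sciences.} In this model, a sparsely connected area with one inhibitory pool can protect only $O(\log n)$ bits against persistent errors. Storing many independent choices requires many separately inhibited areas or denser connectivity. Arranging small modules in a long ring is not enough.

\medskip
\noindent\textbf{Mathematical content.} Each sparse component of a gluing is a convex monotone system driven by one scalar signal. An adjoint estimate shows that wherever such a system remembers its initial state, a small local input is greatly amplified. A compactness argument makes this estimate independent of the feedback from the rest of the network.
\end{abstract}

\section{Introduction}\label{sec:intro}

Part of the appeal of modular networks is that repertoires multiply. If each of $N$ modules has two activity patterns and the patterns combine freely, the network has $2^N$ behaviors \cite{khona}. For inhibition-dominated threshold-linear networks (TLNs), Londo\~no \'Alvarez \cite{londono} made this precise at the level of fixed points, extending graph rules from \cite{cgm2019,sequential}. In a \emph{low-rank gluing}, every fixed point support is a union of supports of the components. In cyclic unions and clique unions of graphs, every choice of one support per component occurs. In simulations, minimal supports often correspond to attractors \cite{core,londono}, and cyclic unions have therefore been proposed as a source of combinatorially many limit cycles \cite{diversity,londono}. Whether the attractors compose, and how sensitive they are to synaptic noise, are left open in \cite{londono}.

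Existing theory says little about these questions. To our knowledge, the available upper bounds on the repertoire of a TLN concern fixed points \cite{cgm2019,cgm2024}, and even the stable fixed points are less constrained than had been conjectured \cite{geneson}. Periodic orbits have been analyzed in special networks \cite{bel}. Composition theorems for attractors are known for products and for fast--slow skew products \cite{kalies}, but a gluing has strong feedback and a single timescale. For binary neurons, sparse excitatory block cycles support superpolynomially many noise-tolerant limit cycles \cite{kumar}, which suggests that TLNs might do the same.

In this work we bound the number of noise-tolerant attractors of all types at once, without locating any of them. We consider components made of uniform inhibition and sparse excitation of bounded strength, and we allow worst-case input errors proportional to the peak firing rate. We prove that a gluing of $N$ such components stores $O(N\log n)$ bits, for arbitrary bounded couplings between components. Clique unions show that this order is correct when the errors are small and $N\le\sqrt n$.

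The bound holds for every way of dividing the network into sparse components, including the coarsest. A long cyclic union of small graphs is itself one sparse component. Thus cyclic unions and clique unions, which obey the same fixed point rule, have very different repertoires. Built from the same $N$ pairs of unconnected neurons, with fixed parameters and a small fixed error level, the clique union stores at least $N$ bits and the cyclic union stores $O(\log N)$.

\paragraph{Roadmap.} Section~\ref{sec:capacity} defines robust capacity, and Section~\ref{sec:main} states the two general theorems. Section~\ref{sec:graphs} treats cyclic and clique unions, and Section~\ref{sec:sequence} draws consequences for sequence-generating networks. The main proofs are in Section~\ref{sec:proofs}. Section~\ref{sec:discussion} discusses the assumptions and related ideas.

\medskip
\noindent\rule{\textwidth}{1pt}
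\textbf{Box 1. Context on the mathematical methods}

\medskip
An attractor is useful as a memory if small persistent errors cannot carry the state out of its basin. This leads to the study of sets that no perturbed trajectory can leave. To show that there are few such sets, we steer the state in each one toward a short list of patterns. Two sets that reach nearly the same state must intersect.

\medskip
\textbf{Further reading.} For attractors under small perturbations see \cite{ruelle}, and for convex monotone dynamics see \cite{agl}. For background on TLNs see \cite{cgm2019,diversity}.

\noindent\rule{\textwidth}{1pt}

\section{Results}\label{sec:results}

A TLN $(W,\theta)$ on $n\ge2$ neurons is the system
\begin{equation}\label{eq:tln}
\dot x=-x+[Wx+\theta\one]_+,\qquad x\in\RR^n_{\ge0},
\end{equation}
where $[\cdot]_+=\max\{0,\cdot\}$ acts entrywise and $\one$ is the all-ones vector. Throughout, $\theta>0$ and $-w\le W_{ij}\le0$ for some $w\ge1$. We need no nondegeneracy assumption. We write $\|x\|=\max_i|x_i|$ and $\|x\|_1=\sum_i|x_i|$. Subscripts denote restriction to a set of neurons, except that $\one_S$ is the indicator vector of $S$. Inequalities between vectors are entrywise.

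\subsection{Robust attractors and capacity}\label{sec:capacity}

\begin{definition}\label{def:capacity}
Let $0<r\le1/2$. An \emph{$r$-trajectory} is a nonnegative solution of
\[
\dot x=-x+[Wx+\theta\one+\xi(t)]_+,\qquad \|\xi(t)\|\le r\|x(t)\|,
\]
with $\xi$ measurable. An \emph{$r$-trap} is a nonempty compact subset of $\RR^n_{\ge0}$ that no $r$-trajectory leaves. The \emph{capacity} $\capa_r(W)$ is the largest number of pairwise disjoint $r$-traps.
\end{definition}

These errors are exactly those produced by replacing $W$ with $W+E(t)$, where $\sum_j|E_{ij}(t)|\le r$ for every $i$. So $r$ bounds the total error over all synapses onto a neuron. Multiplying $x$ and $\theta$ by the same positive constant preserves $r$-trajectories, so the capacity does not depend on $\theta$. Because errors scale with the peak rate, a pattern is not penalized merely for spreading its activity over many neurons.

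By an \emph{attractor} we mean a nonempty, compact, asymptotically stable invariant set of \eqref{eq:tln}. It is \emph{$r$-robust} if it is contained in an $r$-trap that lies in its basin. Disjoint attractors have disjoint basins, so \emph{there are at most $\capa_r(W)$ pairwise disjoint $r$-robust attractors}. We regard $\log_2\capa_r(W)$ as the number of bits that the network can hold indefinitely.

\subsection{Main theorems: low-rank gluings}\label{sec:main}

Following \cite{londono}, $(W,\theta)$ is a \emph{low-rank gluing} with components $\tau_1,\dots,\tau_N$ if these sets partition the neurons and, for every $\ell$ and every $j\notin\tau_\ell$, the weight $W_{ij}$ is the same for all $i\in\tau_\ell$. Every TLN is a gluing with $N=1$, so a bound in terms of $N$ requires an assumption on the components.

\begin{definition}\label{def:sparse}
Let $g\ge1$ and $\Delta\ge0$. A component $\tau$ is \emph{$(g,\Delta)$-sparse} if
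\[
W_\tau=P-\one c^\intercal
\]
for a vector $c$ and an entrywise nonnegative matrix $P$, such that the row sums of $P$ are at most $g$ and every neuron has at most $\Delta$ neighbors. Here distinct neurons $i,j$ are \emph{neighbors} if $P_{ij}+P_{ji}>0$.
\end{definition}

Such a component consists of sparse excitation $P$ and inhibition $c\cdot x_\tau$ that reaches all of its neurons equally. In a low-rank gluing, its input has the form
\begin{equation}\label{eq:split}
(Wx+\theta\one)_\tau=Px_\tau+h_\tau(x)\one,
\end{equation}
where $h_\tau$ is a scalar affine function of the whole state.

Theorem 1 of \cite{londono} gives each component a menu of supports from which all global fixed points are assembled. Our first result gives each sparse component a menu of activity patterns that applies to all traps.

\begin{theorem}[menus for traps]\label{thm:menu}
For all $g\ge1$, $r\in(0,1/2]$ and $\eta\in(0,1)$ there is a constant $K$ with the following property. Each $(g,\Delta)$-sparse component $\tau$ has a finite set $\M_\tau\subset\RR^\tau$, independent of the network in which it is glued, with
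\[
\log|\M_\tau|\le K\big(\log|\tau|+(\Delta+1)^K\big).
\]
In any low-rank gluing, every $r$-trap contains a state $x\ne0$ such that $x_\tau/\|x\|$ is within distance $\eta$ of $\M_\tau$, simultaneously for all $(g,\Delta)$-sparse components $\tau$. The other components may be arbitrary.
\end{theorem}

For fixed $\Delta$ the menu has polynomial size, although a sparse component can have $2^{|\tau|}-1$ fixed points. The state $x$ is reached by perturbation and need not lie on an attractor. Counting these states gives our main result.

\begin{theorem}[capacity of low-rank gluings]\label{thm:capacity}
For all $g,w\ge1$ and $r\in(0,1/2]$ there is a constant $K$ such that every low-rank gluing of $N$ components that are $(g,\Delta)$-sparse, with $n$ neurons and weights in $[-w,0]$, satisfies
\[
\log\capa_r(W)\le KN\big(\log n+(\Delta+1)^K\big).
\]
In particular, for fixed $g,w,r,\Delta$, it has at most $n^{O(N)}$ pairwise disjoint $r$-robust attractors.
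\end{theorem}

The mechanism is the convexity of $[\cdot]_+$. If a neuron's rate still depends on the initial state of its component after a long time, then excitation has been offsetting the leak throughout that time. The same excitation accumulates a small extra input, and no saturation limits the effect. The rest of the network can only respond by shifting all inputs to the component equally. Such a shift cannot stop a few perturbed neighborhoods from overwhelming whatever the other neurons remember.

The restriction on the degree cannot be dropped from the polynomial bound.

\begin{proposition}\label{prop:dense}
For each integer $d\ge1$ there are $g,r,\alpha>0$ and arbitrarily large TLNs with $W=P-\frac34\one\one^\intercal\le0$ and $W_{ii}=0$, where $P\ge0$ has row sums at most $g$, such that $\log\capa_r(W)\ge\alpha(\log n)^d$.
\end{proposition}

\subsection{Application to graph-based TLNs}\label{sec:graphs}

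A gCTLN \cite{curto2025,londono} is specified by a directed graph $G$ and parameters $0<\varepsilon_j<1$ and $\delta_j>0$. Its weights are $W_{ii}=0$ and, for $i\ne j$,
\[
W_{ij}=-1+\varepsilon_j\ \text{ if } j\to i,\qquad W_{ij}=-1-\delta_j\ \text{ if } j\not\to i.
\]
It is a CTLN if the parameters do not depend on $j$. We assume $1+\delta_j\le w$. As in \cite{curto2025}, we separate excitation from global inhibition by writing $W=P-\one c^\intercal$, where
\begin{equation}\label{eq:gctln}
c_j=P_{jj}=1+\delta_j,\qquad P_{ij}=\varepsilon_j+\delta_j\ \text{ if } j\to i,
\end{equation}
and all other entries of $P$ vanish. If $G$ has degree at most $\Delta$, ignoring edge directions, then the whole network is $((\Delta+1)w,\Delta)$-sparse.

A \emph{cyclic union} has all edges from $\tau_\ell$ to $\tau_{\ell+1}$, with indices modulo $N$, and no other edges between components. A \emph{clique union} has all edges between distinct components. For nondegenerate gCTLNs of either type, the fixed point supports are exactly the unions of one support from each component \cite[Theorems 3 and 4]{londono}. So if each component has at least two minimal supports, the network has at least $2^N$.

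For cyclic unions we obtain a bound with explicit dependence on the error level. We call a component \emph{synchronized} along a trajectory if all its neurons have the same rate at every time.

\begin{theorem}[cyclic unions]\label{thm:cyclic}
There is an absolute constant $C$ such that the following holds. Consider a gCTLN with $1+\delta_j\le w$ on a cyclic union of $N\ge3$ arbitrary graphs, each with at most $m$ nodes. Put $s=C(mw)^8r^{-5}$.
\begin{enumerate}
\item Every $r$-trap contains a state $x\ne0$ in which at most $s$ neurons have rate above $\frac{r}{8mw}\|x\|$.
\item $\capa_r(W)\le(nw/r)^s$.
\item Suppose that the network is a CTLN and the components are independent sets. Then every $r$-robust attractor contains a trajectory along which all but at most $s$ components are synchronized.
\end{enumerate}
\end{theorem}

The number $s$ does not depend on $N$. By (b), for fixed $m$ and $w$, the existence of $2^N$ disjoint $r$-robust attractors forces $r=O((\log N/N)^{1/5})$. Clique unions behave in the opposite way.

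\begin{theorem}[clique unions]\label{thm:clique}
Consider a CTLN on a clique union of independent sets of sizes $m_1,\dots,m_N$. If
\[
r\le\frac{\varepsilon\delta}{8\varepsilon+4\delta},
\]
then each choice of one neuron per component supports an $r$-robust fixed point. Hence $\capa_r(W)\ge m_1\cdots m_N$.
\end{theorem}

The stability of these fixed points is known \cite{cgm2024}. What we add is a tolerance independent of the size of the network. It equals $1/32$ at the standard parameters $\varepsilon=1/4$, $\delta=1/2$.

\begin{corollary}\label{cor:rules}
Fix $w>1$, $\Delta\ge0$ and $r\in(0,1/2]$, and consider gCTLNs on $n$ nodes with $1+\delta_j\le w$.
\begin{enumerate}
\item If $G$ has degree at most $\Delta$, then $\capa_r(W)\le n^{O(1)}$.
\item Let $r$ be small enough in terms of $w$, and let $n\ge4$ and $N\le\sqrt n$. The maximum of $\log\capa_r(W)$ over low-rank gluings of $N$ graphs of degree at most $\Delta$ is $\Theta(N\log n)$.
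\end{enumerate}
\end{corollary}

Both upper bounds follow from Theorem~\ref{thm:capacity} and \eqref{eq:gctln}, with $N=1$ in (a). The lower bound in (b) is Theorem~\ref{thm:clique} with $\delta=w-1$ and $m_\ell\ge\lfloor n/N\rfloor$.

Theorem~\ref{thm:clique} also shows that the sign of $P$ matters. A clique union of independent pairs has $W=P-(1-\varepsilon)\one\one^\intercal$, where $P$ has just one nonzero off-diagonal entry per row. That entry is negative, and the capacity is at least $2^{n/2}$.

\subsection{Application to sequence-generating networks}\label{sec:sequence}

The sensory network of the mollusk \emph{Clione} is modeled in \cite{londono} as a cyclic union of three independent pairs. Each of the eight observed limit cycles favors one neuron in every pair. Theorem~\ref{thm:cyclic}(c) shows that this design does not scale in a CTLN with fixed parameters. Once $N>s$, no $r$-robust limit cycle favors a neuron in every component.

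For cycles that visit only a few components at a time, there is an elementary obstruction that needs no noise. Call a component \emph{active} when one of its neurons has positive input.

\begin{proposition}\label{prop:duty}
Consider a periodic orbit of a CTLN on a cyclic union of independent sets. If at most $q$ components are active at any time, then all but at most $q(1+\delta)$ components are synchronized.
\end{proposition}

\begin{proof}
The inputs to two neurons $i,j$ of one component differ by $(1+\delta)(x_i-x_j)$. Hence
\[
\frac{d}{dt}(x_i-x_j)=\big(-1+(1+\delta)a(t)\big)(x_i-x_j),
\]
where $0\le a\le1$, and $a=0$ when the component is inactive. If $x_i-x_j$ is periodic and not identically zero, then $a$ has mean $1/(1+\delta)$. So an unsynchronized component is active for at least this fraction of the period. These fractions sum to at most $q$.
\end{proof}

For example, with $\delta=1/2$ and $q=3$, at most four components can favor a neuron. Theorem~\ref{thm:cyclic} also covers the attractors that this argument misses, such as those with many simultaneous waves or with chaotic activity spread around the ring.

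\section{Proofs}\label{sec:proofs}

We first reduce capacity bounds to the construction of menus. We then study one component under an arbitrary scalar input, which yields Theorems~\ref{thm:menu} and~\ref{thm:capacity}. Theorem~\ref{thm:cyclic} uses the same amplification estimate together with an explicit cancellation of the feedback. The lower bounds come last.

\subsection{Technical background}

\subsubsection{Traps}

Since $W\le0$, unperturbed trajectories satisfy $\limsup_{t\to\infty}\|x(t)\|\le\theta$. We write $\omega(x)$ for the limit set of the unperturbed trajectory from $x$. It is nonempty, compact and invariant.

If $x_i$ is a largest coordinate of an $r$-trajectory, then
\[
\theta-(1+nw+r)\|x\|\le\dot x_i\le\theta-(1-r)\|x\|.
\]
It follows that no $r$-trajectory leaves the set
\[
\mathcal B=\Big\{x\ge0:\ \frac{\theta}{3nw}\le\|x\|\le2\theta\Big\},
\]
and that every unperturbed trajectory enters it. So if $T$ is an $r$-trap, then so is $T\cap\mathcal B$.

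\begin{lemma}[merging]\label{lem:merge}
Let $T$ be an $r$-trap, let $x\in T$, and let $x'\ge0$ satisfy $\|W(x-x')\|\le r\|x\|$. Then $\omega(x')\subseteq T$. In particular, $T$ meets every $r$-trap containing $x'$.
\end{lemma}

\begin{proof}
Let $x'(t)$ be the unperturbed trajectory from $x'$, and put $x(t)=x'(t)+e^{-t}(x-x')$. Then $\dot x(t)=-x(t)+[Wx'(t)+\theta\one]_+$, so $x(t)\ge e^{-t}x$. The error in this equation is $\xi(t)=-e^{-t}W(x-x')$, and $\|\xi(t)\|\le re^{-t}\|x\|\le r\|x(t)\|$. Thus $x(t)$ stays in the closed set $T$, while $x(t)-x'(t)\to0$.
\end{proof}

\begin{lemma}[counting]\label{lem:count}
Consider a low-rank gluing of $N$ components that are $(g,\Delta)$-sparse, and put $\eta=r/(4g)$. Suppose that $\M\subset\RR^n$ is finite and that every $r$-trap contains a state $x\ne0$ with $x/\|x\|$ within $\eta$ of $\M$. Then
\[
\capa_r(W)\le|\M|\,Q^{N+1},\qquad Q=100(ngw)^2/r.
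\]
\end{lemma}

\begin{proof}
Put $a=\theta/(3nw)$. For each trap $T$, choose such a state $x$ in $T\cap\mathcal B$. Label $T$ by an element of $\M$ within $\eta$ of $x/\|x\|$, and by the integer parts of $\|x\|/(\eta a)$ and of the $N$ numbers $h_\tau(x)/(\eta a)$. By \eqref{eq:split}, $|h_\tau(x)-\theta|\le2\theta(nw+g)$ on $\mathcal B$. So each of these $N+1$ integers takes at most $Q$ values.

If the states $x$ and $x'$ give the same label, then $\|x-x'\|\le2\eta\|x\|+\eta a\le3\eta\|x\|$. By \eqref{eq:split},
\[
\|W(x-x')\|\le3g\eta\|x\|+\eta a\le r\|x\|.
\]
By Lemma~\ref{lem:merge}, disjoint traps have different labels.
\end{proof}

\subsubsection{Driven components}

Fix a matrix $P\ge0$ with row sums at most $g$, and a time $L>0$. Distances between neurons are measured in the graph of neighbors, and $\Nb_R(I)$ is the set of neurons within distance $R$ of $I$. For integers $R\ge0$, put
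\[
E_R=\sum_{k>R}\frac{(gL)^k}{k!}.
\]
The row sums of $P^k$ are at most $g^k$, and $(P^k)_{ij}=0$ when $i$ and $j$ are more than $k$ apart. Therefore
\begin{equation}\label{eq:tail}
\sum_{j\notin\Nb_R(i)}(e^{tP})_{ij}\le E_R\qquad(0\le t\le L).
\end{equation}

A \emph{drive} is a continuous function $h:[0,L]\to\RR$. We write $h^\pm=[\pm h]_+$, and $\int h^+$ for the integral over $[0,L]$. Given a drive, an initial state $x^0\ge0$ with $\|x^0\|\le1$, and a set $S$ of neurons, we compare three solutions:
\begin{align*}
\dot u&=-u+[Pu+h\one]_+, & u(0)&=x^0 &&\text{(the \emph{free} solution)},\\
\dot z&=-z+[Pz+h\one]_+, & z(0)&=0 &&\text{(the \emph{blank} solution)},\\
\dot X&=-X+\big[PX+h\one+r\|X\|\one_S\big]_+, & X(0)&=x^0 &&\text{(the \emph{boosted} solution)}.
\end{align*}
The difference $u-z$ measures what the component remembers of $x^0$.

\begin{lemma}[comparison]\label{lem:compare}
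The following hold for $0\le t\le L$.
\begin{enumerate}
\item $0\le z\le u\le X$, and $\|u(t)-z(t)\|\le e^{(g-1)t}$.
\item $\|u(t)\|\le(1+\int h^+)e^{gL}$, and $z_i(L)\ge e^{-L}\int h^+$ for every $i$.
\item If $j\notin\Nb_R(S)$, then
\[
X_j(t)-u_j(t)\le E_R\int_0^te^{-(t-t')}\|X(t')\|\,dt'\le LE_R\|X(t)\|.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The functions $e^tz$, $e^tu$ and $e^tX$ are entrywise nondecreasing. This gives nonnegativity and the last inequality in (c).

Difference quotients of $[\cdot]_+$ lie in $[0,1]$. So $v=X-u$ solves $\dot v=-v+A(t)(Pv+r\|X\|\one_S)$, where $A(t)$ is diagonal with entries in $[0,1]$. Every term of the Picard series for $e^tv$ is nonnegative, and can only increase when $A$ is replaced by the identity. Hence
\[
0\le v(t)\le r\int_0^te^{-(t-t')}\|X(t')\|\,e^{(t-t')P}\one_S\,dt'.
\]
With \eqref{eq:tail}, this proves (c). The same argument gives $0\le u-z\le e^{-t}e^{tP}x^0$, which completes (a). Part (b) follows from $h^+\le[q+h]_+\le q+h^+$ for $q\ge0$, together with Gr\"onwall's inequality.
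\end{proof}

\subsection{Proofs of Theorems \ref{thm:menu} and \ref{thm:capacity}: low-rank gluings}

The central estimate says that a neuron that remembers the initial state can be strongly amplified by a local boost.

\begin{lemma}[amplification]\label{lem:amplify}
Suppose that $\beta=u_i(L)-z_i(L)>0$ and $S\supseteq\Nb_R(i)$. Then
\[
X_i(L)-u_i(L)\ \ge\ \frac{r\beta}{g}\,(L+\log\beta)-rLE_R\max_{0\le t\le L}\|u(t)\|.
\]
\end{lemma}

\begin{proof}
Let $y=Pu+h\one$. Let $D(t)$ be the diagonal matrix with $D_{jj}=1$ if $y_j(t)>0$ and $D_{jj}=0$ otherwise. By convexity, $[y+b]_+\ge[y]_++Db$ for every vector $b$. Put $d=u-z$ and $v=X-u$. Taking $b=-Pd$, and then $b=Pv+r\|X\|\one_S$, gives
\begin{equation}\label{eq:convex}
\dot d\le-d+DPd,\qquad \dot v\ge-v+DPv+r\|u\|D\one_S.
\end{equation}
In the second inequality we also used $\|X\|\ge\|u\|$.

Let $p$ solve the adjoint equation $\dot p=p-P^\intercal Dp$, with $p(L)$ equal to the $i$th unit vector $e_i$. The Picard series in backward time gives $e_i\le e^{L-t}p(t)\le e^{(L-t)P^\intercal}e_i$. So $p$ is nonnegative and nonzero, and $\sum_{j\notin S}p_j\le E_R$ by \eqref{eq:tail}.

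By the first inequality in \eqref{eq:convex}, $p\cdot d$ is nonincreasing. Its final value is $\beta$, and $d\le u$, so
\begin{equation}\label{eq:memory}
\|p(t)\|_1\,\|u(t)\|\ge\beta\qquad(0\le t\le L).
\end{equation}
In particular, $\|p(0)\|_1\ge\beta$. Summing the adjoint equation gives $\frac{d}{dt}\|p\|_1\ge\|p\|_1-g\|Dp\|_1$. Dividing by $\|p\|_1$ and integrating, we obtain
\begin{equation}\label{eq:active}
g\int_0^L\frac{\|Dp\|_1}{\|p\|_1}\,dt\ \ge\ L+\log\|p(0)\|_1\ \ge\ L+\log\beta.
\end{equation}
Finally, the second inequality in \eqref{eq:convex} and \eqref{eq:memory} give
\[
\frac{d}{dt}(p\cdot v)\ \ge\ r\|u\|\big(\|Dp\|_1-E_R\big)\ \ge\ r\beta\,\frac{\|Dp\|_1}{\|p\|_1}-rE_R\|u\|.
\]
Integrate this over $[0,L]$, using $v(0)=0$ and \eqref{eq:active}.
\end{proof}

In the glued network, a boost changes the drive, and with it the set of neurons that remember. We will therefore prepare for every drive in advance. This is possible because, at a given accuracy, the number of different drives does not depend on the size of the component.

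\begin{lemma}[finitely many drives]\label{lem:drives}
Given $g,L,B$ and $\eta>0$, the drives with $\int h^+\le B$ can be partitioned into finitely many classes with the following property. For every matrix $P\ge0$ of any size with row sums at most $g$, and every $x^0\ge0$ with $\|x^0\|\le1$, two drives in the same class give free solutions that differ by at most $\eta$ at time $L$.
\end{lemma}

\begin{proof}
Put $B_1=(1+B)e^{gL}$. By Lemma~\ref{lem:compare}(b), $\|u\|\le B_1$ and $\|\dot u\|\le(g+1)B_1+h^+$. So each function $q_i=(Pu)_i$ takes values in $[0,gB_1]$ and has total variation at most $V=g((g+1)B_1L+B)$.

To each drive we associate the functions
\[
H(t)=\int_0^te^{-(t-t')}h^+(t')\,dt',\qquad
F(q,t)=\int_0^t[q-h^-(t')]_+\,dt'\quad(0\le q\le gB_1).
\]
For $q\ge0$ we have $[q+h]_+=h^++[q-h^-]_+$. Hence $a=u-H\one$ satisfies
\[
\dot a_i=-a_i+[q_i-h^-]_+.
\]
Let $\tilde h$ be a second drive, and mark its associated quantities with tildes. Cut $[0,t]$ into $k$ equal intervals and replace $q_i$ on each one by its value at the left endpoint. This shows that
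\[
\Big|\int_0^t\big([q_i-h^-]_+-[q_i-\tilde h^-]_+\big)\,dt'\Big|\le\frac{2VL}{k}+2k\sup|F-\tilde F|.
\]
We also have $|q_i-\tilde q_i|\le g\|a-\tilde a\|+g|H-\tilde H|$. Gr\"onwall's inequality, applied to the integral equation for $a-\tilde a$, now gives
\[
\|u(L)-\tilde u(L)\|\le|H(L)-\tilde H(L)|
+e^{(g+1)L}\Big(g\int_0^L|H-\tilde H|+\frac{2VL}{k}+2k\sup|F-\tilde F|\Big).
\]

The functions $H$ take values in $[0,B]$ and have variation at most $2B$. By Helly's selection theorem, they form a totally bounded subset of $L^1[0,L]$. The functions $F$ are uniformly bounded and uniformly Lipschitz. By the Arzel\`a--Ascoli theorem, they are totally bounded in the supremum norm. Choose $k$ large, and then partition the triples $(H(L),H,F)$ into finitely many sets of sufficiently small diameter. Neither choice depends on $P$ or $x^0$.
\end{proof}

Now fix $\rho\in(0,1)$, and set
\[
L=\frac{5g}{r\rho}+\log\frac4\rho,\qquad B=\frac{2e^{gL}}{\rho},\qquad B_1=(1+B)e^{gL}.
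\]
Choose $R$ with $LE_RB_1\le\rho/4$. Apply Lemma~\ref{lem:drives} with accuracy $\rho/16$, and let $h_1,\dots,h_J$ be representatives of the classes. All of these choices depend only on $g$, $r$ and $\rho$.

\begin{lemma}[steering]\label{lem:steer}
For every $x^0\ge0$ with $\|x^0\|\le1$, there is a nonempty set $I$ of at most $J$ neurons with the following property. If $S=\Nb_R(I)$, then for \emph{every} drive $h$,
\[
0\le X_j(L)-z_j(L)\le\rho\max\{1,\|X(L)\|\}\qquad\text{for all } j\notin\Nb_{2R}(I).
\]
\end{lemma}

\begin{proof}
Write $d^h=u(L)-z(L)$ for the drive $h$. For each $k\le J$, let $i_k$ be a neuron at which $d^{h_k}$ is largest, and put $I=\{i_1,\dots,i_J\}$. We claim that every drive satisfies
\begin{equation}\label{eq:forget}
\|d^h\|\le\frac\rho2\max\{1,\|X(L)\|\}.
\end{equation}

If $\int h^+>B$, then Lemma~\ref{lem:compare}(a,b) gives
\[
\|X(L)\|\ge e^{-L}B=\frac2\rho e^{(g-1)L}\ge\frac2\rho\|d^h\|.
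\]

Otherwise $h$ is in the class of some $h_k$, and we may assume $\|d^h\|>\rho/2$. Applying Lemma~\ref{lem:drives} to the initial states $x^0$ and $0$ gives $\|d^h-d^{h_k}\|\le\rho/8$. So $\beta=d^h_{i_k}$ satisfies
\[
\beta\ge\|d^h\|-\frac\rho4\ge\frac12\|d^h\|>\frac\rho4.
\]
Apply Lemma~\ref{lem:amplify} with the drive $h$ and the neuron $i_k$. By the choice of $L$ and $R$,
\[
\|X(L)\|\ge\frac{5\beta}{\rho}-\frac\rho4\ge\frac{4\beta}{\rho}\ge\frac2\rho\|d^h\|.
\]
This proves \eqref{eq:forget}.

If $j\notin\Nb_{2R}(I)$, then $j\notin\Nb_R(S)$, and Lemma~\ref{lem:compare}(c) gives $X_j(L)-u_j(L)\le\frac\rho2\|X(L)\|$. Adding this to \eqref{eq:forget} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:menu}]
Take $\rho=\eta/2$. Let $\M_\tau$ consist of all vectors obtained as follows. Start from the blank state $z(L)$ of one of the drives $h_1,\dots,h_J$. Choose a nonempty set $I\subseteq\tau$ of at most $J$ neurons, and replace the entries in $\Nb_{2R}(I)$ by arbitrary multiples of $\rho$ in $[0,1]$. Since $|\Nb_{2R}(I)|\le J(\Delta+1)^{2R}$,
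\[
|\M_\tau|\le J\,|\tau|^J\,(2/\rho)^{J(\Delta+1)^{2R}}.
\]
This is the required size, and $\M_\tau$ does not depend on the rest of the network.

Let $T$ be an $r$-trap. Replacing it by $T\cap\mathcal B$, we may assume $0\notin T$. Choose $x(0)\in T$ of smallest norm, and rescale $x$ and $\theta$ so that $\|x(0)\|=1$. For each sparse component $\tau$, apply Lemma~\ref{lem:steer} to $x_\tau(0)$ to obtain sets $I_\tau$ and $S_\tau$. Run the whole network with
\[
\xi_\tau=r\|x_\tau\|\one_{S_\tau}
\]
on these components and with $\xi=0$ elsewhere. This is a globally Lipschitz differential equation, and its solution is an $r$-trajectory. So $x(L)\in T$, and $\Lambda=\|x(L)\|\ge1$ by the choice of $x(0)$.

Fix a sparse component $\tau$. By \eqref{eq:split}, $x_\tau$ is the boosted solution for the drive $h(t)=h_\tau(x(t))$ that the network actually produces. Let $z$ be the blank solution for this drive. Lemma~\ref{lem:steer} holds for every drive, so $x_\tau(L)/\Lambda$ and $z(L)/\Lambda$ differ by at most $\rho$ outside $\Nb_{2R}(I_\tau)$.

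By homogeneity, $z/\Lambda$ is the blank solution for the drive $h/\Lambda$. By Lemma~\ref{lem:compare}(a,b),
\[
\int(h/\Lambda)^+\le e^L\|z(L)\|/\Lambda\le e^L\le B.
\]
Hence $z(L)/\Lambda$ is within $\rho/16$ of the blank state of some $h_k$. The entries of $x_\tau(L)/\Lambda$ in $\Nb_{2R}(I_\tau)$ lie in $[0,1]$, and we round them down to multiples of $\rho$. This gives an element of $\M_\tau$ within $2\rho=\eta$ of $x_\tau(L)/\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:capacity}]
Apply Theorem~\ref{thm:menu} with $\eta=r/(4g)$, and then apply Lemma~\ref{lem:count} to $\M=\prod_\ell\M_{\tau_\ell}$. We obtain
\[
\log\capa_r(W)\le KN\big(\log n+(\Delta+1)^K\big)+(N+1)\log\big(100(ngw)^2/r\big).
\]
Enlarging $K$ in terms of $g$, $w$ and $r$ absorbs the last term.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cyclic}: cyclic unions}

We treat the whole network as one sparse component, with $P$ and $c$ given by \eqref{eq:gctln} and with $h(x)=\theta-c\cdot x$. Both the row sums and the column sums of $P$ are at most $g=2mw$.

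\begin{lemma}\label{lem:limit}
Every point $x$ of a limit set of \eqref{eq:tln} satisfies
\[
c\cdot[Wx+\theta\one]_+\ge\theta,\qquad h(x)\le0,\qquad \|x\|_1\le\theta+g\|x\|.
\]
\end{lemma}

\begin{proof}
The point lies on a trajectory that is defined and bounded for all real times. Along it, put $y=Wx+\theta\one$ and $\nu=c\cdot[y]_+-\theta$. Since $P\ge0$ and $P_{ii}\ge1$,
\[
\dot y=-y+P[y]_+-\nu\one\ \ge\ -\nu\one.
\]
So while $\nu<0$, every $y_i$ increases and $\nu$ is nondecreasing. If $\nu(t_0)<0$, it follows that $\nu(t)\le\nu(t_0)$ for all $t\le t_0$. Then $y$ is unbounded in backward time, which is a contradiction. Thus $\nu\ge0$.

Next, $\dot h=-h-\nu$, so boundedness in backward time gives $h\le0$. Finally, $\nu\ge0$ implies that some $y_i$ is positive, so $h\ge-g\|x\|$. Therefore $\|x\|_1\le c\cdot x\le\theta+g\|x\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cyclic}]
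Set
\[
\eta=\frac{r}{4g},\quad \rho=\frac\eta4,\quad \kappa=\frac{r}{8g},\quad L=\frac{4g}{r\rho},\quad R=\lceil6gL\rceil,\quad \Theta=\frac{3g^2R}{\rho\kappa}.
\]
For $k\ge R$ we have $(gL)^k/k!\le(egL/k)^k\le2^{-k}$, and so $E_k\le2^{-k}$. Also $2^{-R}\le\rho\le1/(2g)$.

(a) Let $T$ be an $r$-trap, and let $\Omega\subseteq T$ be the limit set of one of its points. Rescale $x$ and $\theta$ so that $\max_\Omega\|x\|=1$.

\underline{Case I}: $\theta\le\Theta$. By Lemma~\ref{lem:limit}, a point of $\Omega$ with norm $1$ has at most $(\Theta+g)/\eta$ entries above $\eta$.

\underline{Case II}: $\theta>\Theta$. Choose a trajectory $u$ in $\Omega$ and a neuron $i$ with $u_i(L)=1$. Then $u$ is the free solution for the drive $h(t)=h(u(t))$. Since $h\le0$, the blank solution is zero, and so $\beta=1$.

Let $S$ be the union of the components at most $R$ steps around the cycle, in either direction, from the component of $i$. Then $S\supseteq\Nb_R(i)$. Let $X$ be the boosted solution for the same drive, with $r/2$ in place of $r$. By Lemma~\ref{lem:amplify},
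\[
X_i(L)\ge1+\frac{rL}{2g}-\frac{rL}{2}E_R>\frac{rL}{4g}=\frac1\rho.
\]
Let $t_1\le L$ be the first time at which $\|X\|=1/\rho$. From now on, $0\le t\le t_1$.

Every entry of $v=X-u$ lies in $[0,1/\rho]$. If $j$ is in a component $R+k+1$ steps from that of $i$, with $k\ge R$, then Lemma~\ref{lem:compare}(c) gives
\begin{equation}\label{eq:far}
v_j\le2^{-k}/\rho.
\end{equation}
There are at most two components at each number of steps, so $\|v\|_1\le5mR/\rho$. Put
\[
y=Pu+h\one,\qquad Y=PX+h\one+\tfrac r2\|X\|\one_S.
\]
Then $Y\ge y$. The bound on the column sums of $P$ gives $\|Y-y\|_1\le6gmR/\rho$, and hence
\[
0\le c\cdot\big([Y]_+-[y]_+\big)\le\frac{3g^2R}{\rho}\le\kappa\theta.
\]
By Lemma~\ref{lem:limit}, the ratio $\lambda(t)=(c\cdot[y]_+)/(c\cdot[Y]_+)$ therefore lies in $[1-\kappa,1]$.

We use this factor to keep the global inhibition unchanged. Let $x$ solve
\[
\dot x=-x+\lambda[Y]_+,\qquad x(0)=u(0).
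\]
Then $(1-\kappa)X\le x\le X$. Moreover $c\cdot x=c\cdot u$, because both solve the same scalar equation. So $Wx+\theta\one=Px+h\one$. Define
\[
\xi=P(X-x)+\tfrac r2\|X\|\one_S-(1-\lambda)[Y]_+.
\]
Then $Wx+\theta\one+\xi=Y-(1-\lambda)[Y]_+$, whose positive part is $\lambda[Y]_+$. Since $h\le0$, we have $\|[Y]_+\|\le(g+1)\|X\|$, and thus
\[
\|\xi\|\le\Big(\frac r2+(2g+1)\kappa\Big)\|X\|\le r(1-\kappa)\|X\|\le r\|x\|.
\]
So $x$ is an $r$-trajectory, and $x(t_1)\in T$.

At time $t_1$ we have $\|x\|\ge1/(2\rho)$. By \eqref{eq:far}, all but at most $(4R+1)m$ neurons satisfy $x_j\le u_j+v_j\le2\le\eta\|x\|$.

Since $R=O(g^3r^{-2})$ and $\Theta=O(g^7r^{-4})$, the number of exceptional neurons is $O(g^8r^{-5})$ in both cases. As $\eta=r/(8mw)$, this proves (a).

(b) Let $\M$ consist of the vectors in $[0,1]^n$ that have at most $s$ nonzero entries, all multiples of $\eta$. Then $|\M|\le(2n/\eta)^s$. By (a), Lemma~\ref{lem:count} applies to $\M$, with the whole network as the only component. Since $m\le n$, it gives $\capa_r(W)\le(nw/r)^{O(s)}$. Enlarging $C$ proves (b).

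(c) Let $\mathcal A$ be an $r$-robust attractor, let $T$ be an $r$-trap in its basin, and take $x\in T$ as in (a). In all but at most $s$ components, every entry of $x$ is at most $\eta\|x\|$. Form $x'$ by replacing the entries in each of these components by their mean. Then $x-x'$ sums to zero on every component, so $W(x-x')=(1+\delta)(x-x')$. This has norm at most $w\eta\|x\|\le r\|x\|$, and Lemma~\ref{lem:merge} gives $\omega(x')\subseteq T$.

The subspace on which these components are synchronized is invariant, so it contains $\omega(x')$. The limit set of any point of $\omega(x')$ then lies both in this subspace and in $\mathcal A$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:clique}: clique unions}

Let $\sigma$ contain one neuron from each component, and rescale so that $\theta=\varepsilon+(1-\varepsilon)N$. For $x$ supported on $\sigma$, put $\phi=-(1-\varepsilon)\sum_{i\in\sigma}(x_i-1)$. The inputs to a neuron $i\in\sigma$, and to another neuron $j$ of the same component, are
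\[
y_i=1+\phi+(1-\varepsilon)(x_i-1),\qquad y_j=-\delta+\phi-(\varepsilon+\delta)(x_i-1).
\]
Let $T_\sigma$ be the set of states supported on $\sigma$ with $|\phi|\le2r$ and $|x_i-1|\le4r/\varepsilon$ for all $i\in\sigma$. The assumption on $r$ gives $4r/\varepsilon<1$. So on $T_\sigma$ we have $r\|x\|<2r$, and
\[
y_i-r\|x\|>1-\frac{4r}{\varepsilon}>0,\qquad
y_j+r\|x\|<-\delta+\frac{4r(2\varepsilon+\delta)}{\varepsilon}\le0.
\]
These strict inequalities persist in a neighborhood of $T_\sigma$. While an $r$-trajectory from $T_\sigma$ remains in that neighborhood, the neurons outside $\sigma$ stay at zero, and
\[
\dot x_i=-\varepsilon(x_i-1)+\phi+\xi_i,\qquad
\dot\phi=-\theta\phi-(1-\varepsilon)\sum_{i\in\sigma}\xi_i.
\]
Since $(1-\varepsilon)N<\theta$, the second equation preserves $|\phi|\le2r$. The first then preserves $|x_i-1|\le4r/\varepsilon$. So $T_\sigma$ is an $r$-trap.

When $\xi=0$, the same equations show that all of $T_\sigma$ converges to $\one_\sigma$. This fixed point is asymptotically stable, because its Jacobian has eigenvalues in $\{-1,-\varepsilon,-\theta\}$. Finally, every state in $T_\sigma$ has support exactly $\sigma$, so the traps are disjoint. \qed

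\subsection{Proof of Proposition \ref{prop:dense}: dense components}

We use the standard self-correction identity for Reed--Muller codes \cite{akklr}. Error-correcting codes were used to build high-capacity networks in \cite{chaudhuri}. All constants in this proof depend only on $d$.

Let $V=\mathbb F_2^k$ with $k$ large. Let $A$ range over the $q=2^{d+1}-1$ nonempty subsets of $\{1,\dots,d+1\}$. For $a\in V^{d+1}$, put $a_A=\sum_{l\in A}a_l$. Every polynomial $f:V\to\mathbb F_2$ of degree at most $d$ has vanishing differences of order $d+1$, so
\begin{equation}\label{eq:rm}
f(v)=\sum_Af(v+a_A)\qquad(v\in V,\ a\in V^{d+1}).
\end{equation}
The network has \emph{value neurons} $(v,A,b)$ with $b\in\mathbb F_2$, and \emph{check neurons} $(v,a,\mathbf b)$ with $\mathbf b=(b_A)\in\mathbb F_2^q$. Define a matrix $\Pi$ whose only nonzero weights are:
\begin{itemize}
\item weight $1/q$ from $(v+a_A,A,b_A)$ to $(v,a,\mathbf b)$, for every $A$;
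\item weight $|V|^{-d-1}$ from $(v,a,\mathbf b)$ to $(v,A,\sum_{A'}b_{A'})$, for every $A$.
\end{itemize}
Put $P=\frac34I+\frac q2\Pi$. Its row sums are bounded. For large $k$, the matrix $W=P-\frac34\one\one^\intercal$ is nonpositive with zero diagonal.

Given $f$, let $\sigma$ consist of the neurons $(v,A,f(v))$ and $(v,a,(f(v+a_A))_A)$. By \eqref{eq:rm}, $(\Pi\one_\sigma)_j$ equals $1$ for $j\in\sigma$ and is at most $1-1/q$ otherwise. Rescale so that $\theta=\frac34|\sigma|+\frac14-\frac q2$, which does not depend on $f$. At $x=\one_\sigma$, the inputs equal $1$ on $\sigma$ and are at most $-1/4$ elsewhere.

Follow an $r$-trajectory from $\one_\sigma$ for as long as $\|x\|\le2$ and the perturbed inputs keep these signs. It stays supported on $\sigma$, and $e=x_\sigma-\one$ satisfies
\[
\dot e=-\tfrac14e+\tfrac q2\Pi_\sigma e+\phi\one+\xi_\sigma,\qquad \phi=-\tfrac34\sum_{j\in\sigma}e_j.
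\]
Let $M$ replace each entry of a vector on $\sigma$ by the mean over the neurons of its type, value or check. The column sums of $\Pi_\sigma$ are constant on each type, so $M$ commutes with $\Pi_\sigma$. Also, $v+a_A$ is uniform on $V$ when $a$ is uniform, which gives $\Pi_\sigma^3(I-M)=0$. Variation of constants therefore gives $\|(I-M)e\|=O(r)$.

The difference between the two means decays at rate $\frac14+\frac q2$ under forcing of size $O(r)$, so it is also $O(r)$. Hence $\max e-\min e=O(r)$, and $\|\Pi_\sigma e-e\|=O(r)$. Summing the equation for $e$ now gives $\dot\phi=-\theta\phi+O(r|\sigma|)$. Since $\theta\ge|\sigma|/2$, we obtain $\phi=O(r)$, and then $\|e\|=O(r)$.

All inputs thus move by $O(r)$. If $r$ is small in terms of $d$, these estimates hold for all time. The closure of the set reachable from $\one_\sigma$ is then compact and consists of states with support $\sigma$. It is an $r$-trap, because for fixed $\xi(t)/\|x(t)\|$ solutions depend continuously on the initial state. Different polynomials have different supports $\sigma$, so there are at least $2^{\binom kd}$ disjoint traps. Since $\log n=O(k)$, the result follows. \qed

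\section{Discussion}\label{sec:discussion}

For components of bounded degree and strength, low-rank gluing multiplies the robust repertoire by at most a polynomial factor per component. Clique unions of large independent sets achieve such a factor. Cyclic unions of small components do not, because the whole ring is a single sparse network under one inhibitory signal. Since the two constructions have the same fixed point supports, these supports do not determine the number of robust attractors, even up to a polynomial factor.

\paragraph{On the robustness assumption.} Our errors are worst-case and may vary in time. The same errors are tolerated by clique unions of independent sets of every size, so the notion does distinguish between architectures. The theorems do not exclude exponentially many attractors whose tolerance vanishes as the network grows, and they do not estimate escape times under random noise. They also keep the weights bounded, so they leave room for composition when $\delta$ grows with $N$. The constants are large. That of Theorem~\ref{thm:capacity} comes from a compactness argument, and we have not optimized the exponents in Theorem~\ref{thm:cyclic}. Our results are therefore consistent with the small networks simulated in \cite{londono}.

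\paragraph{Mathematical and biological parallels.} Akian, Gaubert and Lemmens \cite{agl} showed that convexity and monotonicity strongly restrict the stable fixed points and periodic orbits of a map. The subgradient comparison \eqref{eq:convex} is the basic tool of that theory. A glued network is not itself a convex monotone system, and Lemmas~\ref{lem:drives} and~\ref{lem:steer} are what allow the comparison to be used under feedback. The underlying idea, that a limited supply of control signals can contain only a limited amount of instability, is familiar from invariance entropy \cite{colonius}. In neuroscience, a central role for structured inhibition in memory capacity has been argued from balanced network models \cite{mongillo} and from the sign constraints that stable states impose on weights \cite{tournoy}.

\paragraph{Open questions.} First, what is the largest error at which a cyclic union with fixed parameters supports exponentially many attractors? We have proved a polynomial upper bound, but the truth may be exponentially small, or such attractors may not exist at all. Second, how does the capacity of a gCTLN grow with its degree $\Delta$? Clique unions of pairs give order $\Delta$ bits, far below our upper bound. Third, how much can a dense component of bounded strength store? Proposition~\ref{prop:dense} suggests a connection with locally correctable codes. Finally, it would be useful to know how quickly independent random noise erases the choices stored in a long cyclic union.

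\end{document}
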